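# BELOW THE SQUARE ROOT IN ONLINE CALIBRATION: SPARSE CANCELLATION AND TAIL BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The minimax *expected* smooth calibration error and calibration distance were recently shown to be $\Theta(\sqrt T)$, against adaptive and oblivious adversaries alike. We show that against an oblivious adversary, the typical error can be made polynomially smaller. On every fixed outcome sequence, a randomized forecaster keeps both metrics at $\tilde O(T^{5/11})$ with probability tending to one. The main tool is a dimension-free *hedging principle* for martingale noise. We also prove lower bounds in probability. A single oblivious adversary forces error $\Omega(T^{1/3})$ with constant probability, and error $\Omega(\sqrt T)$ with probability $\Omega(T^{-1/8})$. An adaptive adversary forces $\Omega(\sqrt T)$ with probability $0.9$. Together, these results determine exactly which moments obey the square-root law: the minimax $L^\alpha$ rate is $\Theta(\sqrt T)$ for every $\alpha>0$ against adaptive adversaries, but only for $\alpha\ge1$ against oblivious ones.

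## 1 INTRODUCTION

A forecaster is calibrated if its stated probabilities match the frequencies of the events that follow them. In the online problem, it issues $p_t\in[0,1]$ and then observes $y_t\in\{0,1\}$, for $T$ rounds. The *score* of a test $f$ after $t$ rounds is

$$S_f(t)=\sum_{s\le t}(y_s-p_s)f(p_s).$$

*Smooth calibration error* is the largest score of a bounded Lipschitz test (Kakade & Foster, 2008). *Calibration distance* is the total amount by which the forecasts must be moved to become exactly calibrated (Błasiok et al., 2023; Qiao & Zheng, 2024).

**What the expected rate leaves open.** Both metrics can be kept at $O(\sqrt T)$ (Qiao & Zheng, 2024; Arunachaleswaran et al., 2025). Anonymous (2026, Theorem 2) and Ji & Gu (2026) prove a matching lower bound in expectation, which holds even when the outcomes are fixed in advance. Since the error can be as large as $T$, this only implies that it reaches order $\sqrt T$ with probability $\Omega(T^{-1/2})$. We ask how large the error must be on a typical run.

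**The obstacle to a faster rate.** The forecaster cannot lower its mean error, so it must move almost all of that error into a rare event. The same event must serve every Lipschitz test. A natural plan is to cancel the noise accumulated near each probability value when the outcome mean next returns there. This leaves the noise from the last visit to every region, and the forecaster cannot tell which visits will be the last.

**Contribution I: A hedging principle.** We cancel only a small, secret sample of batches of rounds, and amplify each cancellation to keep it unbiased. With high probability, the sample misses every last visit. Sampling adds a large variance, but the sample is independent of the outcomes. Section 2 shows that small adjustments to the forecasts remove nearly all of this variance.

**Contribution II: Rates in probability and in every moment.**

1. Against oblivious adversaries, error $\tilde O(T^{5/11})$ is attainable with probability tending to one, even with an unknown horizon (Section 3).
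2. Tail lower bounds show that obliviousness and a polynomial dependence on the failure probability are both necessary (Section 4). The known $\Theta(\sqrt T)$ theorem then becomes the boundary case $\alpha=1$ of a transition in the $L^\alpha$ rate.

We do not determine the optimal exponent at constant confidence, which our results place in $[1/3,5/11]$. Our forecaster comes from the minimax theorem, and we do not claim that it is efficient.

## 2 THE HEDGING FRAMEWORK

Throughout, $T$ exceeds an absolute constant, $c,C$ denote positive absolute constants, and $\tilde O$ hides powers of $\log T$. We write $x_+=\max\{x,0\}$ and $\|z\|_D^2=z^\top Dz$.

**Definition 1 (Forecasters and adversaries).** A forecaster chooses $p_t$ from a private random seed and $y_1,\dots,y_{t-1}$. An *adaptive* adversary chooses $y_t$ from the earlier forecasts, the earlier outcomes and its own randomness. An *oblivious* adversary draws the outcome sequence from a fixed law, independently of the seed.

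Our main tool concerns an abstract control problem. Given a filtration, $\mathbb E_{t-1}$ denotes expectation conditional on time $t-1$. A process is *predictable* if its $t$-th term is known at that time.

**Definition 2 (Batched noise).** On a finite filtered probability space, *batched noise of size $\ell$* consists of:

- martingale differences $\xi_1,\dots,\xi_T$ with $|\xi_t|\le1$;
- predictable vectors $h_t$ in a finite-dimensional Euclidean space, with $\|h_t\|_2\le1$;
- finitely many disjoint random sets of rounds $e$, called *batches*, with $|e|\le\ell$ and $\mathbf 1[t\in e]$ predictable.

**Theorem 1 (Hedging principle).** *Consider batched noise of size $\ell\in[\sqrt T,T]$, and let $D\succ0$ have trace at most one. There are predictable scalars $a^e_t$, equal to zero whenever $h_t=0$, such that the vectors $z^e=\sum_t(\xi_t\mathbf 1[t\in e]+a^e_t)h_t$ satisfy*

$$\sum_e\mathbb E\Big[\|z^e\|_D^2+\frac{\ell^2}{T}\sum_t(a^e_t)^2\Big]\le C\ell\log^2T.$$

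Without adjustments, the left side can be of order $T$. The theorem reduces it to roughly the variance of a single batch, even though future directions $h_t$ may depend arbitrarily on past noise.

*Proof sketch; full proof in Appendix B.* A backward Riccati recursion gives matrices $V_t$ that price a residual held at time $t$. The trace of $V_t$ bounds how often the current direction is expensive. Its log-determinant bounds the total correlation between $\xi_t$ and $V_t$. We balance these two bounds by running one recursion for each dyadic price level. □

## 3 FASTER RATES FOR SMOOTH CALIBRATION AND CALIBRATION DISTANCE

**Definition 3 (The metrics).** Let $\mathcal F$ be the class of 1-Lipschitz functions $[0,1]\to[-1,1]$, and put $\mathrm{smCE}_t=\max_{f\in\mathcal F}S_f(t)$. Call finitely supported laws $\lambda_1,\dots,\lambda_T$ on $[0,1]$ *calibrated* if $\sum_t(y_t-u)\lambda_t(\{u\})=0$ for every $u$. Then $\mathrm{LowerCalDist}_T$ is the infimum of $\sum_t\mathbb E_{U\sim\lambda_t}|p_t-U|$ over calibrated families. Restricting to point masses gives $\mathrm{CalDist}_T$. We write $\mathcal L^+$ and $\mathcal L^-$ for the largest and smallest of the three metrics at time $T$.

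We use three known results. First, every transcript with $k$ distinct forecasts satisfies

$$\tfrac12\,\mathrm{smCE}_T\le\mathcal L^-\le\mathcal L^+\le C(\mathrm{smCE}_T+k) \tag{1}$$

(Błasiok et al., 2023, Theorem 7.3; Qiao & Zheng, 2024, Theorem 2 and Remark 7). Second, a deterministic forecaster guarantees $\mathrm{CalDist}_T\le2\sqrt T+1$, and hence $\mathcal L^+=O(\sqrt T)$ (Arunachaleswaran et al., 2025). Third, an oblivious adversary forces $\mathbb E\mathcal L^-\ge\sqrt T/(18\sqrt2)$ (Anonymous, 2026, Theorem 2).

**Sparse cancellation.** Suppose first that the forecaster knows the outcome law. We split its error into a small part and a rare part.

**Proposition 1 (Small and rare errors).** *Let $T^{-1/8}\le\delta\le1$ and $R=T^{5/11}\delta^{-4/11}$. For every law on $\{0,1\}^T$, some randomized forecaster predicting multiples of $1/\lceil T^{1/3}\rceil$ has $\mathcal L^+\le X+Y$, where $X,Y\ge0$ and*

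$$\mathbb EX\le CR\log^4T,\qquad \mathbb P(Y>0)\le\delta,\qquad \mathbb EY\le C(T/R)\log T.$$

*Proof sketch; full proof in Appendix C.* Divide $[0,1]$ into $n$ cells. Group the rounds whose conditional mean lies in a given cell into batches of $\ell$. Select each batch with probability $\pi\approx\delta/n$, and cancel $1/\pi$ times its noise during the next batch of that cell. Theorem 1 hedges the sampling error. Up to logarithms, the hedged residual, the cost of the adjustments and the error within cells are

$$\sqrt{n\ell/\delta},\qquad \frac{Tn}{\delta\ell},\qquad \frac{T}{n\sqrt\ell}. \tag{2}$$

These balance at $R$. □

The minimax theorem removes the need to know the law.

**Theorem 2 (Rate $T^{5/11}$ in probability).** *For every $\delta\in(0,1)$, there is a randomized forecaster such that, for every fixed $y\in\{0,1\}^T$, with probability at least $1-\delta$,*

$$\max\{\mathrm{smCE}_T,\mathrm{LowerCalDist}_T,\mathrm{CalDist}_T\}\le C\,T^{5/11}\delta^{-15/11}\log^4T.$$

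**Corollary 1 (Unknown horizon).** *There is a forecaster that is not given $T$ and, for each fixed infinite sequence and each $T$, has $\mathcal L^+=\tilde O(T^{5/11})$ with probability $1-O(1/\log T)$.*

## 4 TAIL LOWER BOUNDS AND THE MOMENT TRANSITION

### 4.1 Lower bounds in probability

**Theorem 3 (Tail lower bounds).** *For each $T$, the following hold.*

*(i) There is an oblivious adversary such that, for every forecaster and every $R\in[T^{1/3},\sqrt T/2000]$,*

$$\mathbb P(\mathcal L^-\ge R/16)\ge c\,(T^{1/3}/R)^{3/4}.$$

*(ii) There is an adaptive adversary such that $\mathbb P(\mathcal L^-\ge\sqrt T/4000)\ge0.9$ for every forecaster.*

By (i), error of order $\sqrt T$ occurs with probability $\Omega(T^{-1/8})$. The dependence on $1/\delta$ in Theorem 2 therefore cannot be made polylogarithmic.

*Proof sketch; full proof in Appendix D.* The outcome mean follows a random walk with steps of order $T^{-1/2}$. The score of a moving test then crosses $R$ about $\sqrt T/R$ times. Each crossing leaves an error that can be repaired only while the walk is on one side of its current position. A repair needs an excursion of depth $r\asymp(R/T)^{1/4}$, so the error persists for $\Omega(rT)$ rounds in expectation. Stopping at a uniformly random time catches a large error with probability $\Omega(r\sqrt T/R)$. An adaptive adversary can simply stop when it sees one. □

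### 4.2 Which moments have rate $\sqrt T$

For any one of the three metrics $\mathcal L$, let $V_{T,\alpha}$ be the minimax value of $(\mathbb E\mathcal L^\alpha)^{1/\alpha}$ against adaptive adversaries. Let $V^{\rm obl}_{T,\alpha}$ be the value against oblivious ones.

**Theorem 4 (The moment transition).** *Fix $\alpha>0$. Then $V_{T,\alpha}=\Theta_\alpha(\sqrt T)$, whereas $V^{\rm obl}_{T,\alpha}=\Theta_\alpha(\sqrt T)$ if and only if $\alpha\ge1$. For $\alpha<1$,*

$$c_\alpha T^{\max\{1/3,\;1-1/(2\alpha)\}}\le V^{\rm obl}_{T,\alpha}\le C_\alpha T^{\frac{5-\alpha}{11-3\alpha}}\log^4T.$$

The upper exponent increases from $5/11$ to $1/2$ as $\alpha$ goes from $0$ to $1$. The proof is in Appendix D.4.

## REPRODUCIBILITY STATEMENT

There are no experiments. The appendices prove every new statement, using standard inequalities, the minimax theorem and the three results quoted in Section 3.

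## AI USE STATEMENT

The results, proofs and text were produced by an AI system.

## REFERENCES

Anonymous. Sharp rates in online calibration: Two-test lower bounds and kernel geometry. Submission to ICLR 2027, 2026.

E. R. Arunachaleswaran, N. Collina, A. Roth, and M. Shi. An elementary predictor obtaining $2\sqrt T+1$ distance to calibration. In *SODA*, 2025.

J. Błasiok, P. Gopalan, L. Hu, and P. Nakkiran. A unifying theory of distance from calibration. In *STOC*, 2023.

A. Drucker. High-confidence predictions under adversarial uncertainty. *ACM Transactions on Computation Theory*, 2013.

S. Hart. Calibrated forecasts: The minimax proof. arXiv preprint, 2022.

D. G. Horvitz and D. J. Thompson. A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association*, 1952.

K. Ji and Q. Gu. A matching lower bound for online smooth calibration. arXiv:2611.16097, 2026.

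S. M. Kakade and D. P. Foster. Deterministic calibration and Nash equilibrium. *Journal of Computer and System Sciences*, 2008.

T. Pennanen and A.-P. Perkkiö. Dynamic programming in convex stochastic optimization. arXiv:2203.17107, 2022.

M. Qiao and G. Valiant. Stronger calibration lower bounds via sidestepping. In *STOC*, 2021.

M. Qiao and L. Zheng. On the distance from calibration in sequential prediction. In *COLT*, 2024.

M. Schweizer. Variance-optimal hedging in discrete time. *Mathematics of Operations Research*, 1995.

## A ADDITIONAL RELATED WORK

### A.1 Calibration lower bounds

The closest works are Anonymous (2026) and Ji & Gu (2026). Both obtain oblivious adversaries by averaging over the forecaster's seed and applying Jensen's inequality. That step needs convexity, which fails for tail probabilities and for moments below one.

Our moving-mean process is a forecaster-independent variant of the adversary of Ji & Gu. Theorem 3(ii) is a short adaptation of their argument, included for contrast with Theorem 2. Stopping early and continuing with constant outcomes is due to Qiao & Valiant (2021) and Qiao & Zheng (2024).

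### A.2 Control and sampling

Passing to a known outcome law follows Hart (2022). Qiao & Zheng (2024) observe that shifting a forecast by $a$ costs about $a^2$, and use this to control the error on independent fair bits. Our upper bound extends that viewpoint to arbitrary laws.

Riccati recursions with random coefficients are standard in stochastic control and variance-optimal hedging (Schweizer, 1995; Pennanen & Perkkiö, 2022, Example 42). Trace and log-determinant potentials are familiar from online regression. Our contribution here is the estimate in Theorem 1. The sampling weights are those of Horvitz & Thompson (1952). Drucker (2013) uses secretly chosen times to make high-confidence predictions about a fixed sequence, in a different problem.

## B THE HEDGING PRINCIPLE

### B.1 A backward recursion and two potentials

Put $\rho=\ell^2/T\ge1$ and fix $\lambda>0$. Starting from $V_T=D$, define

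$$\bar V_t=\mathbb E_{t-1}V_t,\quad v_t=h_t^\top\bar V_th_t,\quad \iota_t=\mathbf 1[v_t\ge\lambda],\quad V_{t-1}=\bar V_t-\iota_t\frac{\bar V_th_th_t^\top\bar V_t}{v_t+\rho}.$$

The Sherman–Morrison formula gives $V_{t-1}^{-1}=\bar V_t^{-1}+\iota_th_th_t^\top/\rho$. By induction $0\prec V_t\preceq D$, and therefore $v_t\le1\le\rho$. Let

$$J_t=\log\det\bar V_t-\mathbb E_{t-1}\log\det V_t,$$

which is nonnegative by concavity.

**Lemma B.1 (Potential bounds).** *We have $\mathbb E\sum_t\iota_t\le2\rho/\lambda^2$ and $\mathbb E\sum_tJ_t\le2/\lambda$.*

*Proof.* Since $\|\bar V_th_t\|_2\ge v_t$, taking traces and telescoping gives

$$\mathbb E\sum_t\frac{\iota_tv_t^2}{2\rho}\le\mathbb E\sum_t\iota_t\frac{\|\bar V_th_t\|_2^2}{v_t+\rho}=\operatorname{tr}D-\mathbb E\operatorname{tr}V_0\le1.$$

This proves the first claim, and also $\mathbb E\sum_t\iota_tv_t\le2\rho/\lambda$. Next, $\log\det V_{t-1}=\log\det\bar V_t-\iota_t\log(1+v_t/\rho)$. Telescoping again and using $V_0\preceq D$,

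$$\mathbb E\sum_tJ_t=\mathbb E\log\frac{\det V_0}{\det D}+\mathbb E\sum_t\iota_t\log(1+v_t/\rho)\le\frac2\lambda.\qquad\square$$

**Lemma B.2 (Correlation bound).** *Every vector $z$ known at time $t-1$ satisfies*

$$\big|z^\top\mathbb E_{t-1}[\xi_tV_t]\,h_t\big|\le\sqrt{2J_tv_t}\;\|z\|_{\bar V_t}.$$

*Proof.* Condition on time $t-1$, and let $M=\bar V_t^{-1/2}V_t\bar V_t^{-1/2}$, so that $\mathbb EM=I$. The function $g(x)=x-1-\log x$ is convex and nonnegative, and $J_t=\mathbb E\operatorname{tr}g(M)$.

Fix a unit vector $u$ and put $W=u^\top Mu$. Then $W$ has mean one and is a convex combination of the eigenvalues of $M$. Hence $-\mathbb E\log W=\mathbb Eg(W)\le J_t$. Pinsker's inequality, applied to the conditional law and its reweighting by $W$, gives $\mathbb E|W-1|\le\sqrt{2J_t}$. Therefore

$$|u^\top\mathbb E[\xi_tM]u|=|\mathbb E[\xi_t(W-1)]|\le\sqrt{2J_t}.$$

The symmetric matrix $\mathbb E[\xi_tM]$ thus has operator norm at most $\sqrt{2J_t}$. Apply this to the vectors $\bar V_t^{1/2}z$ and $\bar V_t^{1/2}h_t$. □

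### B.2 Proof of Theorem 1

**Levels.** Run the recursion separately for $\lambda_k=2^k\ell/T$, where $0\le k\le\kappa=\lceil\log_2T\rceil$. The *level* of round $t$ is the least $k$ whose recursion has $v_t<\lambda_k$. It is predictable, and it exists because $\lambda_\kappa>1$. Let $N_k$ count the rounds of level $k$. We claim that

$$\lambda_k\mathbb EN_k\le4\ell. \tag{B.1}$$

For $k=0$, use $N_0\le T$. For $k\ge1$, every round of level $k$ has $\iota_t=1$ in recursion $k-1$. Lemma B.1 then gives $\lambda_k\mathbb EN_k\le4\rho/\lambda_{k-1}\le4\ell$.

**One batch at one level.** Fix $e$ and $k$, and use recursion $k$. Let $\chi_t$ indicate that $t$ belongs to $e$ and has level $k$. Starting from $z_0=0$, set

$$a_t=-\iota_t\frac{h_t^\top\bar V_tz_{t-1}}{v_t+\rho},\qquad z_t=z_{t-1}+(a_t+\chi_t\xi_t)h_t,\qquad \Phi_t=\|z_t\|_{V_t}^2.$$

Expanding the square shows that $\|z_{t-1}+a_th_t\|_{\bar V_t}^2+\rho a_t^2=\Phi_{t-1}$. We also have $v_t<\lambda_k$ whenever $\chi_t=1$. Lemma B.2 and the AM–GM inequality now give

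$$\begin{aligned}\mathbb E_{t-1}\Phi_t+\rho a_t^2&\le\Phi_{t-1}+\chi_t\big(2\sqrt{2J_tv_t\Phi_{t-1}}+v_t\big)\\&\le(1+\chi_t/\ell)\Phi_{t-1}+\chi_t\lambda_k(2\ell J_t+1).\end{aligned}$$

So $\Psi_t=\Phi_t+\rho\sum_{s\le t}a_s^2$ satisfies

$$\mathbb E_{t-1}\Psi_t\le(1+\chi_t/\ell)\Psi_{t-1}+\chi_t\lambda_k(2\ell J_t+1).$$

The product $\prod_{s\le t}(1+\chi_s/\ell)$ is predictable, and it lies in $[1,3]$ because $|e|\le\ell$. Dividing by it and telescoping yields

$$\mathbb E\Big[\|z_T\|_D^2+\rho\sum_ta_t^2\Big]\le3\lambda_k\,\mathbb E\sum_t\chi_t(2\ell J_t+1).$$

**Summation.** The batches are disjoint. By Lemma B.1 and (B.1), the right sides sum over $e$ to at most $3(4\ell+4\ell)=24\ell$. Define $a^e_t$ as the sum of the controls $a_t$ over all levels. It vanishes when $h_t=0$, and $z^e$ is the corresponding sum of the vectors $z_T$. Cauchy–Schwarz over the levels gives the bound $24(\kappa+1)^2\ell$. □

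## C UPPER BOUNDS AGAINST OBLIVIOUS ADVERSARIES

### C.1 The forecaster for a known law

Fix the outcome law, and let $q_t=\mathbb P(y_t=1\mid y_1,\dots,y_{t-1})$ and $\xi_t=y_t-q_t$. Take $\delta$ and $R$ as in Proposition 1. Let $\ell=\lceil\sqrt{TR}\rceil$, and let $n$ be the least power of two that is at least $T^{2/11}\delta^{5/11}$. Since $\delta\ge T^{-1/8}$, we have $\sqrt T\le\ell\le T$ and $4\le n\le T$. Substitution shows that the three quantities in (2) are $O(R)$, as are $\sqrt{T/n}$ and $T^{1/3}$.

**Zones and batches.** Forecasts near $0$ or $1$ have less room to move, so we group rounds by their distance from the boundary. For $\beta\in\{1/2,1/4,\dots,2/n\}$, *zone* $\beta$ consists of the rounds with

$$\beta/2<\min\{q_t,1-q_t\}\le\beta.$$

The remaining rounds are *edge rounds*.

Split $[0,1)$ into $n$ equal half-open *cells*. The means in zone $\beta$ lie in at most $\beta n+2\le2\beta n$ cells. For each zone and cell, group the rounds of that zone with $q_t$ in that cell, in time order, into batches of $\ell$. The last nonempty batch may be incomplete. Write $\Xi_e=\sum_{t\in e}\xi_t$.

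**Features.** Let $d=\lceil\log_2T\rceil$. For each dyadic interval $I$ of length greater than $2^{-d}$, let $\psi_I$ be $1$ on its left half, $-1$ on its right half and $0$ elsewhere. Add an index $*$ with $\psi_*=1$ and length $|*|=1$. Set

$$h(q)=\frac{(\psi_I(q))_I}{\sqrt{d+1}},\qquad D=\frac{\operatorname{diag}(|I|)}{d+1}.$$

Then $\|h(q)\|_2=1$ for $q\in[0,1)$, and $\operatorname{tr}D=1$. Apply Theorem 1 to each zone, taking $h_t=h(q_t)$ inside the zone and $h_t=0$ outside it. The resulting $a^e_t$ and $z^e$ are functions of the outcomes alone.

**Forecasts.** Give each potential batch $e$ of zone $\beta$ an independent private multiplier $m_e$. It equals $1/\pi_\beta$ with probability

$$\pi_\beta=\frac{\delta}{4\beta n\log_2n}$$

and equals zero otherwise. For a round $t$ of this zone, let $e^-$ be the batch preceding that of $t$ in the same zone and cell. Put

$$b_t=\sum_e(1-m_e)a^e_t,\qquad c_t=-\frac{m_{e^-}\Xi_{e^-}}{\ell},\qquad a_t=b_t+c_t.$$

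The sum is over the batches of the zone, and $c_t=0$ if there is no preceding batch. On edge rounds, put $a_t=0$.

Let $\bar p_t$ be $q_t-a_t$ clipped to $[0,1]$. The forecast $p_t$ is an independent unbiased rounding of $\bar p_t$ to an adjacent multiple of $1/\lceil T^{1/3}\rceil$.

### C.2 Linearizing the error

For a real sequence $u$, write $\|u\|_{\mathcal F}=\sup_{f\in\mathcal F}|\sum_tu_tf(q_t)|$. Writing $f$ as the integral of its derivative gives, for any points $x_t,x_t'\in[0,1]$,

$$\sup_{f\in\mathcal F}\Big|\sum_tu_t\big(f(x_t)-f(x'_t)\big)\Big|\le\int_0^1\Big|\sum_tu_t\big(\mathbf 1[x_t>s]-\mathbf 1[x'_t>s]\big)\Big|\,ds. \tag{C.1}$$

Suppose that $u_t$ are martingale differences and the points are predictable. By orthogonality and Cauchy–Schwarz, the right side has mean at most $(\mathbb E\sum_tu_t^2|x_t-x_t'|)^{1/2}$. Taking $x'_t=0$ and using $|f(0)|\le1$ gives

$$\mathbb E\|u\|_{\mathcal F}\le2\Big(\mathbb E\sum_tu_t^2\Big)^{1/2}. \tag{C.2}$$

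**Lemma C.1 (Cost of adjustments).** *We have $\mathrm{smCE}_T\le\|\xi+a\|_{\mathcal F}+X_0$, where $X_0\ge0$ and*

$$\mathbb EX_0\le CT^{1/3}+C\sum_\beta\frac1\beta\,\mathbb E\sum_{t\in\text{zone }\beta}a_t^2.$$

*Proof.* Suppressing $t$, the difference $(y-p)f(p)-(\xi+a)f(q)$ equals

$$\xi\big(f(p)-f(q)\big)+(q-p)\big(f(p)-f(q)\big)+(\bar p-p)f(q)+(q-\bar p-a)f(q).$$

For each of these four terms, sum over $t$ and take the supremum of the absolute value over $f$. Let $X_0$ be the total. Put

$$W=\mathbb E\sum_t(q_t-p_t)^2\le2\,\mathbb E\sum_ta_t^2+2T^{1/3}.$$

- The seed is independent of the outcomes, so we may include it in the filtration at time zero. By (C.1), the first term contributes at most $(\mathbb E\sum_t|p_t-q_t|)^{1/2}\le(TW)^{1/4}\le T^{1/3}+W$.
- The second term contributes at most $W$.
- Given the outcomes and multipliers, the rounding errors are independent and centered. By (C.2), the third term contributes at most $2T^{1/6}$.
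- The fourth term vanishes unless clipping occurs. In zone $\beta$ this requires $|a_t|>\beta/2$, and the term is then at most $|a_t|\le2a_t^2/\beta$ in absolute value. □

### C.3 The error in one zone

**Lemma C.2 (Sparse cancellation).** *Restrict all sequences to zone $\beta$, and write $\pi=\pi_\beta$. Then $\mathbb E\sum_ta_t^2\le CT\log^2T/(\pi\ell)$. Moreover, $\|\xi+a\|_{\mathcal F}\le X_\beta+Y_\beta$ for nonnegative variables satisfying*

$$\mathbb EX_\beta\le C\Big(\sqrt{\ell/\pi}\,\log^{5/2}T+\frac{T\log^2T}{\pi\ell}+\frac T{n\sqrt\ell}\Big),$$

$$\mathbb P(Y_\beta>0)\le\frac{\delta}{\log_2n},\qquad \mathbb EY_\beta\le C\beta n\sqrt{\ell\log T}.$$

*Proof.* For $t\in e$, split $\xi_t+a_t=u_t+u'_t$, where

$$u_t=(1-m_e)\xi_t+b_t,\qquad u'_t=m_e\xi_t+c_t.$$

**The hedged part.** The vector $z=\sum_tu_th(q_t)$ equals $\sum_e(1-m_e)z^e$. Conditional on the entire outcome sequence, the variables $1-m_e$ are independent and centered, with variance at most $1/\pi$. This uses obliviousness. Theorem 1 therefore gives

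$$\mathbb E\|z\|_D^2\le\frac{C\ell\log^2T}{\pi},\qquad \mathbb E\sum_tb_t^2\le\frac{CT\log^2T}{\pi\ell}.$$

Also $\mathbb E\sum_tc_t^2\le\ell^{-1}\sum_e\mathbb E[m_e^2\Xi_e^2]\le T/(\pi\ell)$. This proves the first claim.

For $f\in\mathcal F$, let $\hat f$ be obtained by averaging $f$ on each dyadic interval of length $2^{-d}$. Then $|f-\hat f|\le1/T$. The Haar expansion $\hat f=\sum_I\gamma_I\psi_I$ has $|\gamma_I|\le|I|$: the coefficient $\gamma_*$ is the mean of $f$, and every other $\gamma_I$ is half the difference of its means on the two halves of $I$. Since $\sum_I|I|=d+1$, Cauchy–Schwarz gives

$$\|u\|_{\mathcal F}\le\sqrt{d+1}\sum_I|I||z_I|+\frac1T\sum_t|u_t|\le(d+1)^{3/2}\|z\|_D+\frac1T\sum_t|u_t|.$$

The last term has mean at most $3+\mathbb E\sum_tb_t^2$. Thus $\mathbb E\|u\|_{\mathcal F}$ is within the bound claimed for $\mathbb EX_\beta$.

**Variation within cells.** Let $x_t$ be the left endpoint of the cell of $q_t$. Then

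$$\sum_tu'_tf(q_t)=\sum_tu'_tf(x_t)+\sum_tc_t\big(f(q_t)-f(x_t)\big)+\sum_em_e\sum_{t\in e}\xi_t\big(f(q_t)-f(x_t)\big). \tag{C.3}$$

Let $P_e=\mathbb P(e\ne\emptyset)$, so that $\sum_eP_e\le T/\ell+n$. For predictable $\theta_t\in[0,1]$, the sum $\sum_{t\in e}\theta_t\xi_t$ has second moment at most $\ell P_e$ and vanishes when $e$ is empty. By Cauchy–Schwarz, its expected absolute value is at most $\sqrt\ell P_e$.

The second term of (C.3) is at most $n^{-1}\sum_em_e|\Xi_e|$ in absolute value. For the third term, apply (C.1) to each batch, noting that the integrand vanishes outside one cell. Since $\mathbb Em_e=1$, each of these two terms has expected supremum at most

$$\frac{\sqrt\ell}{n}\sum_eP_e\le\frac T{n\sqrt\ell}+\sqrt\ell.$$

Let $X_\beta$ be the sum of these two suprema and $\|u\|_{\mathcal F}$.

**Last visits.** In the first term of (C.3), $f(x_t)$ is constant within each cell. Every complete batch cancels the amount $m_e\Xi_e$ of its predecessor exactly, and an incomplete batch cancels a fraction of it. The term is therefore at most

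$$Y_\beta=\sum_{e\in\mathcal K}m_e|\Xi_e|$$

in absolute value, where $\mathcal K$ contains the last two nonempty batches of each cell.

The set $\mathcal K$ depends only on the outcomes and has at most $4\beta n$ members. Hence $\mathbb P(Y_\beta>0)\le4\beta n\pi=\delta/\log_2n$, and $\mathbb EY_\beta\le4\beta n\,\mathbb E\max_e|\Xi_e|$. There are at most $T^2$ potential batches. Each has $\mathbb E\exp(s\Xi_e)\le\exp(s^2\ell/2)$ for all real $s$, by the Azuma–Hoeffding bound. So $\mathbb E\max_e|\Xi_e|\le C\sqrt{\ell\log T}$. □

### C.4 Proofs of the upper bounds

*Proof of Proposition 1.* By (C.2), the edge rounds contribute at most $2\sqrt{T/n}$ to $\mathbb E\|\xi+a\|_{\mathcal F}$. Combine Lemmas C.1 and C.2 over the at most $\log_2n$ zones, and apply (1) with $k=O(T^{1/3})$. This gives $\mathcal L^+\le X+Y$, with $Y=C\sum_\beta Y_\beta$ and

$$\mathbb EX\le C\log^4T\Big(\sqrt{n\ell/\delta}+\frac{Tn}{\delta\ell}+\frac T{n\sqrt\ell}+\sqrt{T/n}+T^{1/3}\Big)\le CR\log^4T.$$

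A union bound gives $\mathbb P(Y>0)\le\delta$. Finally, $\sum_\beta\beta\le1$ and $n\sqrt\ell=O(T/R)$, which gives the bound on $\mathbb EY$. □

*Proof of Theorem 2.* If $\delta<2T^{-1/8}$, the deterministic $O(\sqrt T)$ forecaster suffices. Otherwise, apply Proposition 1 with $\delta/2$, and apply Markov's inequality to $X$. For every outcome law, some forecaster on the fixed grid then exceeds the stated threshold with probability at most $\delta$.

Consider the zero-sum game between deterministic grid forecasters and outcome sequences, whose payoff is the indicator that the threshold is exceeded. This game is finite. By von Neumann's minimax theorem, one mixture of forecasters has payoff at most $\delta$ against every sequence. □

*Proof of Corollary 1.* Restart the forecaster of Theorem 2 on epochs of length $2^k$, with $\delta_k=k^{-2}$ and threshold $u_k$. Predict arbitrarily in the first few epochs.

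Fix a time within epoch $k$. If the epoch's smooth error at that time exceeds $2u_k$, then by Lemma D.1 one of two fixed continuations has final error exceeding $u_k$. This event therefore has probability at most $2\delta_k$.

The epochs with $2^k\le T^{1/3}$ contain $O(T^{1/3})$ rounds. The failure probabilities of the other epochs sum to $O(1/\log T)$. Smooth error is subadditive over epochs, and only $O(T^{1/3})$ distinct forecasts are used. The claim follows from (1). □

## D LOWER BOUNDS AND MOMENTS

### D.1 Freezing and a moving test

**Lemma D.1 (Freezing).** *After any $t$ rounds, there is a bit such that repeating it in all remaining rounds forces $\mathrm{smCE}_T\ge\mathrm{smCE}_t/2$.*

*Proof.* Write a maximizing test as $\max\{f,0\}+\min\{f,0\}$. Both parts lie in $\mathcal F$, and one has at least half the score. Outcome $1$ never decreases the score of the first part. Outcome $0$ never decreases the score of the second. □

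Our adversaries do not depend on the forecaster's strategy. After conditioning on its seed, we may therefore assume that the forecaster is deterministic. Let $\eta=1/(10\sqrt T)$ and $w_0=1/2$, and generate

$$y_t\sim\mathrm{Bernoulli}(w_{t-1}),\qquad \xi_t=y_t-w_{t-1},\qquad w_t=w_{t-1}+\eta\xi_t.$$

The walk $w_t$ is a martingale in $[0,1]$. Let $\zeta$ be its first time outside $[1/4,3/4]$. Kolmogorov's inequality gives $\mathbb P(\zeta\le T)\le4\eta^2T=0.04$.

Define $Z_t=\sum_{s\le t}(y_s-p_s)(w_t-p_s)$. This is the score of the test $p\mapsto w_t-p$, so $|Z_t|\le\mathrm{smCE}_t$. Its increment is

$$\eta\xi_t\sum_{s<t}(y_s-p_s)+(\xi_t+w_{t-1}-p_t)(\eta\xi_t+w_{t-1}-p_t).$$

Consequently,

$$\mathbb E_{t-1}[Z_t-Z_{t-1}]=(w_{t-1}-p_t)^2+\eta w_{t-1}(1-w_{t-1})\ge\tfrac{3\eta}{16}\mathbf 1[t\le\zeta]. \tag{D.1}$$

### D.2 Large errors persist

Fix $R$ as in Theorem 3(i). Set $H=\lfloor T/2\rfloor$ and $r=(\eta^2R/800)^{1/4}$. For large $T$, we have $\eta\le r\le1/16$.

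**Lemma D.2 (Persistence).** *Condition on a history of length $\sigma\le\min\{H,\zeta\}$ with $Z_\sigma>R$. There is a stopping time $\tau\in(\sigma,T]$ with $\mathbb E[\tau-\sigma]\ge rT/2$ such that, with probability at least $1-\exp(-R/2)$, we have $\mathrm{smCE}_t\ge R/4$ for all $t\in(\sigma,\tau]$.*

*Proof.* Put $x=w_\sigma$. Since $x-p=(x-p)_+-(p-x)_+$, one of the tests $(x-p)_+$ and $-(p-x)_+$ has score above $R/2$. Reflecting about $1/2$ if necessary, assume that it is $g(p)=(x-p)_+$.

Let $d_t=x-w_t$. Define $\tau$ as the first $t>\sigma$ at which one of the following holds:

$$\text{(a) } d_t\ge r,\qquad \text{(b) } \sum_{s=\sigma}^t(d_s)_+^2>R/4,\qquad \text{(c) } t=\sigma+H.$$

**The score stays large.** Write $g_s=g(p_s)$. Then

$$(w_{s-1}-p_s)g_s=g_s^2-d_{s-1}g_s\ge\tfrac12g_s^2-\tfrac12(d_{s-1})_+^2.$$

Let $M_t=\sum_{s=\sigma+1}^t(\xi_sg_s+g_s^2/2)$. For $t\le\tau$, we obtain $S_g(t)\ge R/2+M_t-R/8$. Hoeffding's lemma shows that $\exp(-4M_t)$ is a supermartingale. By Ville's inequality, $M_t\ge-R/8$ for all $t$ with probability at least $1-\exp(-R/2)$.

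**The expected duration is large.** Let $\mu=\mathbb E[\tau-\sigma]$. Let $P_a,P_b,P_c$ be the probabilities that the respective conditions hold at $\tau$.

The process $(d_t+\eta)_+^2$ is a submartingale, and its value at $\tau$ is at most $9r^2$. When $0\le d_t<r$, we have $w_t\in[1/8,7/8]$, and the next increment has mean $\eta^2w_t(1-w_t)\ge\eta^2/10$. The expected number of such times before $\tau$ is therefore at most $90r^2/\eta^2$. Hence

$$\mathbb E\sum_{s=\sigma}^\tau(d_s)_+^2\le\frac{90r^4}{\eta^2}+4r^2\le\frac{94r^4}{\eta^2}<\frac R8,$$

and Markov's inequality gives $P_b\le1/2$. Also $P_c\le\mu/H\le3\mu/T$.

Optional stopping gives $\mathbb Ed_\tau=0$ and $\mathbb Ed_\tau^2\le\eta^2\mu/4$. Conditions (a) and (b) each imply $d_\tau>0$. Therefore

$$rP_a\le\mathbb E(d_\tau)_+=\mathbb E(-d_\tau)_+\le\sqrt{P_c\,\mathbb Ed_\tau^2}\le\frac{\mu}{10T}.$$

It follows that $1/2\le P_a+P_c\le(0.1+3r)\mu/(rT)\le\mu/(rT)$. □

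### D.3 Proof of Theorem 3

**Part (i).** Run the walk for all $T$ rounds, and let $B$ be the expected number of times $t\le T$ with $\mathrm{smCE}_t\ge R/4$. We bound $B$ from below by constructing disjoint *episodes* $(\sigma,\tau]$.

Go through the rounds $t\le\min\{H,\zeta\}$ in order. A round is *busy* if it lies in an episode already started. Otherwise, it is *critical* if at least one of its two outcomes would give $Z_t>R$, and *quiet* if neither would. The type of a round is predictable. Whenever a critical round does give $Z_t>R$, start an episode with $\sigma=t$ and with $\tau$ from Lemma D.2.

Let $N$ be the expected number of episodes and $U$ their expected total length. Lemma D.2 gives

$$rTN/2\le U\le B+T^2\exp(-R/2)\le B+1. \tag{D.2}$$

Each critical round starts an episode with conditional probability at least $1/4$. The expected number of critical rounds is thus at most $4N$.

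To count quiet rounds, consider $(Z_t+R)_+$. Its increments over a maximal run of quiet rounds sum to at most $2R$. Every such run, except possibly the last, is followed by a critical round. So the expected sum of all quiet increments is at most $2R(1+4N)$.

By (D.1) and convexity, each of these increments has nonnegative conditional mean. That mean is at least $3\eta/16$ when $Z_{t-1}\ge-R$. The expected number of rounds with $Z_{t-1}<-R$ is at most $B$. Hence the expected number of quiet rounds is at most $B+11R(1+4N)/\eta$.

Adding the three types, and using $\mathbb E\min\{H,\zeta\}\ge0.4T$, gives

$$0.4T\le U+4N+B+\frac{11R}{\eta}(1+4N).$$

Our range of $R$ ensures $11R/\eta\le0.1T$. With (D.2), this yields

$$0.3T\le(B+1)\Big(2+\frac{96R}{\eta rT}\Big)\le C(B+1)R^{3/4}T^{-1/4},$$

where the last step uses $R\ge T^{1/3}$. Since $R\le\sqrt T$, we conclude that $B/T\ge cT^{1/4}R^{-3/4}$ for large $T$.

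The oblivious adversary follows the walk up to an independent uniform time in $\{1,\dots,T\}$, and then repeats an independent fair bit. This law does not depend on $R$. By Lemma D.1, $\mathbb P(\mathrm{smCE}_T\ge R/8)\ge B/(2T)$. Now apply (1).

**Part (ii).** Let $u=\sqrt T/1000$. The adversary follows the walk until $\mathrm{smCE}_t\ge u$, and then repeats the bit from Lemma D.1. Let $\theta$ be this stopping time, capped at $T$, and let $P_0$ be the probability that the level $u$ is never reached. Smooth error changes by at most one per round, so (D.1) gives

$$u+1\ge\mathbb EZ_\theta\ge\frac{3\eta}{16}\,\mathbb E\min\{\theta,\zeta\}\ge\frac{3\sqrt T}{160}(P_0-0.04).$$

Thus $P_0\le0.1$ for large $T$. When the level is reached, Lemma D.1 and (1) give $\mathcal L^-\ge u/4$. □

### D.4 Proof of Theorem 4

The deterministic forecaster bounds both values by $O(\sqrt T)$. Theorem 3(ii) gives the adaptive lower bound for every $\alpha$. For $\alpha\ge1$, the oblivious lower bound follows from the known bound on $\mathbb E\mathcal L^-$ and Jensen's inequality.

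Let $\alpha<1$. Theorem 3(i) with $R=T^{1/3}$ gives the lower exponent $1/3$. Since $\mathcal L\le T$, the known bound also gives $\mathbb E\mathcal L^\alpha\ge T^{\alpha-1}\mathbb E\mathcal L\ge cT^{\alpha-1/2}$, which yields the exponent $1-1/(2\alpha)$.

For the upper bound, apply Proposition 1 with $\delta=T^{-\alpha/(11-3\alpha)}\ge T^{-1/8}$. Then

$$R=\delta^{(1-\alpha)/\alpha}\,\frac TR=T^{\frac{5-\alpha}{11-3\alpha}}.$$

Subadditivity of $x^\alpha$, Jensen's inequality and Hölder's inequality give

$$\mathbb E(\mathcal L^+)^\alpha\le(\mathbb EX)^\alpha+\mathbb P(Y>0)^{1-\alpha}(\mathbb EY)^\alpha\le2(CR\log^4T)^\alpha.$$

This holds for every outcome law. The finite minimax argument of Theorem 2, now with payoff $(\mathcal L^+)^\alpha$, gives one forecaster with this guarantee on every sequence. Finally, $(5-\alpha)/(11-3\alpha)<1/2$ for every $\alpha<1$. □
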